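\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\hK}{\widehat{\mathcal{K}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\ip}[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title{\textsc{Trajectorial Dissipation and Steepest Descent:\\
A Short Proof of the\\ Karatzas--Maas--Schachermayer Theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
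We give a short proof of the two main assertions of Karatzas, Maas and
Schachermayer about convex entropies of Markov chains. The first is the
dissipation of entropy along trajectories, for an ergodic chain with bounded
rates and finite initial entropy, on a finite or countable state-space. It
follows from the product rule, applied to the entropy density and the conditional
probability of a future event. No stochastic calculus, stopping time or
martingale convergence theorem is used. The second is the steepest descent and
gradient flow property, for a finite reversible chain and an entropy function
with continuous, positive second derivative. Here a tangent-line inequality
bounds the slope of all competing curves at once. The same inequality gives the
HWI inequality between the endpoints of any geodesic that starts in the interior
of the simplex and satisfies the curvature bound.
\end{abstract}

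\noindent{\it Keywords and Phrases:} Markov chain; $\Phi$-entropy; backward
martingale; steepest descent; HWI inequality.

\noindent{\it AMS 2020 Subject Classifications:} 60J27; 60G44; 94A17.

\section{Introduction and Summary}

The main result of \textsc{Karatzas, Maas \& Schachermayer} (2021), cited below
as [KMS], has two halves. The first says that the $\Phi$-entropy of an ergodic
chain dissipates along trajectories: read backwards in time, it is a
submartingale with an explicit compensator, and its mean decreases to zero. This
continues work on diffusions by \textsc{Pavon} (1989), \textsc{Fontbona \&
Jourdain} (2016) and \textsc{Karatzas, Schachermayer \& Tschiderer} (2021); it
was carried over to particle systems by \textsc{Jahnel \& K\"oppl} (2023). The
second half says that the marginals of a finite reversible chain follow the
steepest descent of this entropy, and form its gradient flow. This builds on
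\textsc{Jordan, Kinderlehrer \& Otto} (1998), \textsc{Maas} (2011) and
\textsc{Mielke} (2011).

We prove both halves in the generality of [KMS]. From the theory of
\textsc{Markov} chains we take only the \textsc{Markov} property, the
\textsc{Kolmogorov} equations and the convergence of transition probabilities.
Three observations shorten the argument.

\begin{enumerate}
\item {\it Test against an event in the future.} Its conditional probability is
a bounded solution of the backward equation. Multiplying by the entropy density
and differentiating gives a single identity, which is the martingale property
under the stationary and the original measure alike, on finite and countable
spaces alike. This replaces the identification of the reversed chain, its
\textsc{Dynkin} formula, the \textsc{Bayes} rule, localization and optional
sampling.

\item {\it Apply \textsc{Fatou}'s lemma to the gap in \textsc{Jensen}'s
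inequality.} This shows that the entropy tends to zero. For countable spaces,
[KMS] use forward and backward martingale convergence together with the tail
triviality theorem of \textsc{Blackwell \& Freedman} (1964).

\item {\it Compare with points rather than curves.} The entropy lies above its
tangent plane, so every difference quotient is bounded below before any limit is
taken. Steepest descent then needs neither a continuity equation for the
competing curves nor a variational formula for the dual norm.
\end{enumerate}

The results are those of [KMS] and the tools are classical; the contribution is
the shorter route. The origins of the individual steps are recorded after the
proofs.

\smallskip
\noindent{\it Preview:} Section \ref{setting} fixes the notation. The first half
is proved in Section \ref{traj}, for bounded rates and finite initial entropy.
The second half is proved in Section \ref{steep}, for finite reversible chains.
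Section \ref{hwi} derives the HWI inequality as an application, for two measures
joined by a geodesic along which the curvature bound holds.

\section{The Setting}
\label{setting}

Let $\cS$ be finite or countable, and let $\cK=(\kappa(x,y))$ be an irreducible
matrix of transition rates on $\cS$, with zero row sums and
$c:=\sup_x|\kappa(x,x)|<\infty$. We assume that it has an invariant probability
vector $Q=(q(x))$, whose entries are then positive. This includes the generators
$\cK=\Pi-\mathrm I$ of [KMS], as well as all irreducible rates on a finite set.
The transition probabilities $\varrho_t(x,y)$ are the entries of $e^{t\cK}$, and
\begin{equation}\label{erg}
\lim_{t\to\infty}\varrho_t(x,y)=q(y),\qquad x,y\in\cS;
\end{equation}
see \textsc{Norris} (1997), Theorem 3.6.2. The chain $(X(t))_{t\ge0}$ has
right-continuous paths. Under $\QQ$ it starts from $Q$. Under $\PP$ it starts
from a strictly positive vector $P(0)$ and has marginals $P(t)=(p(t,x))$.

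Write $\ip{f,g}:=\sum_xq(x)f(x)g(x)$ and $\|f\|_1:=\ip{|f|,1}$. By invariance of
$Q$, the matrix $\hK$ with entries $\widehat\kappa(x,y):=q(y)\kappa(y,x)/q(x)$
also has zero row sums. For $f\in\mathbb L^1(Q)$ and bounded $h$ we have
\begin{equation}\label{adj}
\sum_{x,y}q(x)\,\big|\kappa(x,y)f(x)h(y)\big|\le 2c\,\|f\|_1\sup|h|,
\qquad\text{hence}\qquad \ip{\hK f,h}=\ip{f,\cK h}.
\end{equation}
The \textsc{Dirichlet} form is $\cE(f,g):=-\ip{\hK f,g}$; on a finite space it
equals $-\ip{f,\cK g}$. The likelihood ratio $\ell_t(x):=p(t,x)/q(x)>0$ is
continuously differentiable in $t$. With $\partial$ denoting the time derivative,
it satisfies
\begin{equation}\label{ell}
\partial\ell_t=\hK\ell_t,\qquad \ell_t=R_t\ell_0,\qquad\text{where}\quad
R_tg(x):=\sum_y\frac{q(y)\varrho_t(y,x)}{q(x)}\,g(y).
\end{equation}
The matrix $R_t$ is stochastic and preserves $Q$-means.

Fix a convex, continuously differentiable $\Phi:(0,\infty)\to\R$ with
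$\Phi(1)=0$. Put $\varphi:=\Phi'$ and $\Phi(0):=\Phi(0+)\in(-\infty,\infty]$. The
height of $\Phi$ above a tangent line is the \textsc{Bregman} divergence
\begin{equation}\label{breg}
D(\eta\,|\,\xi):=\Phi(\eta)-\Phi(\xi)-\varphi(\xi)(\eta-\xi)\ \ge\ 0,
\qquad \eta\ge0,\ \xi>0.
\end{equation}
A probability vector $P=\ell Q$ has $\Phi$-relative entropy
$H(P):=\ip{\Phi(\ell),1}$. By \eqref{breg} with $\xi=1$, this is well defined in
$[0,\infty]$, and is finite exactly when $\Phi(\ell)\in\mathbb L^1(Q)$.

\section{Dissipation Along Trajectories}
\label{traj}

Detailed balance is not assumed in this section. Define the entropy density and
its rate of dissipation by
\begin{equation}\label{Lam}
f_t(x):=\Phi\big(\ell_t(x)\big),\qquad
\Lambda_t(x):=\sum_{y\ne x}\widehat\kappa(x,y)\,
D\big(\ell_t(y)\,|\,\ell_t(x)\big)\ \ge\ 0 .
\end{equation}
Given $T\in(0,\infty)$, the backward filtration is
$\widehat{\mathcal G}(s):=\sigma\big(X(t):T-s\le t\le T\big)$, $0\le s\le T$.

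\begin{thm}\label{A}
{\bf Trajectorial Dissipation and the de Bruijn Identity:}
In the setting of Section \ref{setting}, suppose that $H(P(0))<\infty$. Then for
every $T\in(0,\infty)$ the processes
\begin{align}
M(s)&:=f_{T-s}\big(X(T-s)\big)-\int_{T-s}^T\Lambda_t\big(X(t)\big)\,\ud t,
&&0\le s\le T,\label{M}\\
N(s)&:=\frac{f_{T-s}}{\ell_{T-s}}\big(X(T-s)\big)
-\int_{T-s}^T\frac{\Lambda_t}{\ell_t}\big(X(t)\big)\,\ud t,
&&0\le s\le T,\label{N}
\end{align}
are martingales of the backward filtration, under $\QQ$ and under $\PP$
respectively. Moreover,
\begin{equation}\label{deB}
H\big(P(T)\big)=H\big(P(0)\big)-\int_0^TI(t)\,\ud t=\int_T^\infty I(t)\,\ud t,
\end{equation}
where $I(t):=\ip{\Lambda_t,1}=\cE\big(\ell_t,\varphi(\ell_t)\big)\in[0,\infty]$.
\end{thm}

\noindent{\it Proof:} The tangent line at $1$ and \textsc{Jensen}'s inequality
give
\begin{equation}\label{jen}
\varphi(1)(\ell_t-1)\le f_t\le R_tf_0,\qquad\text{so that}\qquad
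\sup_{t\ge0}\|f_t\|_1\le 2|\varphi(1)|+\|f_0\|_1<\infty .
\end{equation}
In particular, the series $\hK f_t(x)$ converges absolutely. Since the rows of
$\hK$ sum to zero, the definition of $\Lambda_t$ reads
\begin{equation}\label{chain}
\Lambda_t=\hK f_t-\varphi(\ell_t)\,\hK\ell_t=\hK f_t-\partial f_t .
\end{equation}
Taking $Q$-means yields $I(t)=\cE(\ell_t,\varphi(\ell_t))$, because
$\ip{\hK f_t,1}=0$ by \eqref{adj}.

Now fix $0\le a\le b$ and an event $A\in\sigma(X(t):t\ge b)$. For $t\le b$ let
$h_t(x)\in[0,1]$ be the conditional probability of $A$ given $X(t)=x$. By the
\textsc{Markov} property it is the same under $\PP$ and $\QQ$, and
$h_t=e^{(b-t)\cK}h_b$. Thus $\partial h_t=-\cK h_t$, and the product rule gives,
at each state,
\[
-\partial(f_th_t)=\Lambda_th_t+\big(f_t\,\cK h_t-h_t\,\hK f_t\big).
\]
Integrate over $[a,b]\times\cS$ against $\ud t\otimes Q$. The term in parentheses
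is absolutely integrable and has integral zero, by \eqref{adj} and \eqref{jen}.
The term $\Lambda_th_t$ is non-negative, so \textsc{Tonelli}'s theorem applies to
it. We obtain
\begin{equation}\label{key}
\ip{f_a,h_a}-\ip{f_b,h_b}=\int_a^b\ip{\Lambda_t,h_t}\,\ud t .
\end{equation}
For $t\le b$ and $g$ non-negative or in $\mathbb L^1(Q)$, conditioning on $X(t)$
shows that
\[
\ip{g,h_t}=\EE^{\QQ}\big[\mathbf 1_A\,g(X(t))\big]
=\EE^{\PP}\big[\mathbf 1_A\,(g/\ell_t)(X(t))\big].
\]
With $A$ the sure event, \eqref{key} therefore gives the first equality in
\eqref{deB} and, together with \eqref{jen}, the integrability of $M$ and $N$.
With $s_1\le s_2$, $a=T-s_2$, $b=T-s_1$ and $A\in\widehat{\mathcal G}(s_1)$, it
says that
\[
\EE^{\QQ}\big[\mathbf 1_A\big(M(s_2)-M(s_1)\big)\big]=0
=\EE^{\PP}\big[\mathbf 1_A\big(N(s_2)-N(s_1)\big)\big].
\]
Both processes are adapted, so both are martingales.

It remains to show that $H(P(t))\to0$. By \eqref{erg} and dominated convergence,
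$R_tg\to\ip{g,1}$ pointwise for every $g\in\mathbb L^1(Q)$. Hence $\ell_t\to1$,
$f_t\to0$ and $R_tf_0\to H(P(0))$ pointwise. \textsc{Fatou}'s lemma, applied to
the non-negative functions $R_tf_0-f_t$, gives
\[
H\big(P(0)\big)\le\liminf_{t\to\infty}\ip{R_tf_0-f_t,1}
=H\big(P(0)\big)-\limsup_{t\to\infty}H\big(P(t)\big).
\]
As $H\ge0$, the limit is zero. The second equality in \eqref{deB} follows. \qed

\begin{rem}
Theorem \ref{A} contains Propositions 8.1 and 8.2 of [KMS], and their extension
to countable spaces in Section 10 there. The choice $\Phi(\xi)=\xi\log\xi$ gives
Proposition 7.2 and Theorem 7.3 of that paper, and $\Phi(\xi)=\xi^2-1$ gives the
dissipation of variance. The choice $\Phi(\xi)=\xi-1$ has $\Lambda\equiv0$, and
shows that the likelihood ratio is itself a backward martingale.
\end{rem}

\begin{rem}
The derivation of \eqref{key} is an adjoint form of the semigroup interpolation
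of \textsc{Bakry \& \'Emery} (1985), used for $\Phi$-entropies by
\textsc{Chafa\"i} (2004); the function $h$ is the one familiar from
\textsc{Doob}'s conditioning. The chain rule \eqref{chain} is in [KMS]; compare
also \textsc{Weber \& Zacher} (2020). The link between entropy and convergence of
countable chains goes back at least to \textsc{Kendall} (1963); see also
\textsc{Barron} (2000). Our use of \textsc{Fatou}'s lemma is the usual device for
a varying dominating function, as in \textsc{Pratt} (1960).
\end{rem}

\section{Steepest Descent and Gradient Flow, under Detailed Balance}
\label{steep}

{\it From now on $\cS$ is finite, $q(x)\kappa(x,y)=q(y)\kappa(y,x)$ for all
$x,y$, and $\Phi$ has a continuous, strictly positive second derivative.} Thus
$\hK=\cK$. Let $\cM$ be the set of strictly positive probability vectors,
$\overline{\cM}$ its closure, and $\cV$ the space of functions with $Q$-mean
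zero. For $P=\ell Q\in\cM$, the $\Phi$-\textsc{Fisher} information is
$\mathcal I(P):=\cE(\ell,\varphi(\ell))$. The weight
\begin{equation}\label{Theta}
\Theta(\xi,\eta):=\Big(\int_0^1\Phi''\big(\xi+u(\eta-\xi)\big)\,\ud u\Big)^{-1}
\quad\text{satisfies}\quad
\Theta(\xi,\eta)\big(\varphi(\eta)-\varphi(\xi)\big)=\eta-\xi,
\end{equation}
and is positive, symmetric and continuous on $(0,\infty)^2$. With
$\nabla g(x,y):=g(y)-g(x)$, the weighted \textsc{Sobolev} product of [KMS] and
its dual norm are
\begin{align}
\ip{f,g}_{1,\ell}&:=\frac12\sum_{x\ne y}q(x)\kappa(x,y)\,
\Theta\big(\ell(x),\ell(y)\big)\,\nabla f(x,y)\,\nabla g(x,y),\label{H1}\\
\|v\|_{-1,\ell}&:=\sup\big\{\ip{v,g}:\|g\|_{1,\ell}\le1\big\},
\qquad v\in\cV.\label{Hm1}
\end{align}
By irreducibility, \eqref{H1} is an inner product on functions modulo constants.
The dual of that space is $\cV$, so \eqref{Hm1} is a norm. The {\it flat
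distance} based at $\ell$ is
$d_\ell(\lambda Q,\lambda'Q):=\|\lambda-\lambda'\|_{-1,\ell}$.

\subsection{The Tangent Plane and Steepest Descent}

\begin{thm}\label{B}
{\bf Steepest Descent:}
Under the assumptions of this section, every $P=\ell Q\in\cM$ satisfies
\begin{equation}\label{flat}
H(P')-H(P)\ \ge\ -\sqrt{\mathcal I(P)}\;d_\ell(P',P)
\qquad\text{for all }P'\in\overline{\cM}.
\end{equation}
If $P=P(t_0)\ne Q$ is a marginal of the chain, then
\begin{equation}\label{slope}
\lim_{t\downarrow t_0}\frac{H(P(t))-H(P)}{d_\ell(P(t),P)}=-\sqrt{\mathcal I(P)} .
\end{equation}
Consequently no curve issuing from $P(t_0)$, smooth or not, has a smaller
limiting slope in the flat distance than the curve of marginals.
\end{thm}

\noindent{\it Proof:} Detailed balance and \eqref{Theta} give, for every
function $g$,
\begin{equation}\label{riesz}
\ip{\cK\ell,g}=-\frac12\sum_{x\ne y}q(x)\kappa(x,y)\,\nabla\ell(x,y)\,
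\nabla g(x,y)=-\ip{\varphi(\ell),g}_{1,\ell}.
\end{equation}
Take first $g=\varphi(\ell)$, and then the supremum over $\|g\|_{1,\ell}\le1$,
to get
\begin{equation}\label{norms}
\sqrt{\mathcal I(P)}=\|\varphi(\ell)\|_{1,\ell}=\|\cK\ell\|_{-1,\ell}.
\end{equation}
For $P'=\ell'Q$, the tangent-line inequality \eqref{breg} and the definition
\eqref{Hm1} now give \eqref{flat}:
\[
H(P')-H(P)\ge\ip{\varphi(\ell),\ell'-\ell}
\ge-\|\varphi(\ell)\|_{1,\ell}\,\|\ell'-\ell\|_{-1,\ell}.
\]
The curve $(\ell_t)$ has velocity $\cK\ell$ at $t_0$. After division by $t-t_0$,
the numerator in \eqref{slope} therefore tends to
$\ip{\varphi(\ell),\cK\ell}=-\mathcal I(P)$, and the denominator to
$\|\cK\ell\|_{-1,\ell}=\sqrt{\mathcal I(P)}$. The latter is positive, because
$\varphi(\ell)$ is not constant when $P\ne Q$. \qed

\subsection{The Riemannian Formulation}

By the \textsc{Riesz} representation in finite dimensions, each $v\in\cV$ has a
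potential $\psi_v$, unique up to a constant, such that
$\ip{v,g}=\ip{\psi_v,g}_{1,\ell}$ for all $g$. Tested on indicator functions,
this relation is the continuity equation
\[
v(x)+\sum_y\kappa(x,y)\,\Theta\big(\ell(x),\ell(y)\big)\,\nabla\psi_v(x,y)=0 .
\]
Hence $\ip{u,v}_{-1,\ell}:=\ip{\psi_u,\psi_v}_{1,\ell}=\ip{\psi_u,v}$ is the
Riemannian metric used in [KMS]. By \textsc{Cauchy--Schwarz}, its norm is
\eqref{Hm1}.

\begin{thm}\label{C}
{\bf Gradient Flow:}
Under the assumptions of this section, the Riemannian gradient of $H$ at
$P=\ell Q\in\cM$ is $-\cK\ell$. Thus the \textsc{Kolmogorov} equation
$\partial\ell_t=\cK\ell_t$ is the gradient flow of $H$. Every curve
$\widetilde P_t=\lambda_tQ$ in $\cM$ with $\lambda_0=\ell$ and initial velocity
$\partial\lambda_0=v$ satisfies
\begin{equation}\label{DG}
2\,\partial H(\widetilde P_t)\big|_{t=0}+\|v\|_{-1,\ell}^2
\ \ge\ -\|\varphi(\ell)\|_{1,\ell}^2,
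\end{equation}
with equality exactly when $v=\cK\ell$. If $P\ne Q$ and $v\ne0$, the curve
attains the slope \eqref{slope} exactly when $v$ is a positive multiple of
$\cK\ell$.
\end{thm}

\noindent{\it Proof:} Identity \eqref{riesz} says that $\cK\ell$ has potential
$-\varphi(\ell)$. Therefore
\[
\partial H(\widetilde P_t)\big|_{t=0}=\ip{\varphi(\ell),v}
=-\ip{\cK\ell,v}_{-1,\ell},
\]
which identifies the gradient. By \eqref{norms}, the left side of \eqref{DG}
exceeds the right side by $\|v-\cK\ell\|_{-1,\ell}^2$. Finally, the slope of the
curve is $-\ip{\cK\ell,v}_{-1,\ell}/\|v\|_{-1,\ell}$, so the last claim is the
case of equality in \textsc{Cauchy--Schwarz}. \qed

\begin{rem}
Theorems \ref{B} and \ref{C} contain Theorems 8.6, 9.2 and 9.3 of [KMS]. For
$\Phi(\xi)=\xi^2-1$ the weight is the constant $1/2$, and we recover Theorems 6.3
and 9.1 of that paper. The weight \eqref{Theta}, the identity \eqref{riesz} and
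the resulting identification of the gradient are due to \textsc{Maas} (2011) and
\textsc{Mielke} (2011); we have not altered that step. Inequality \eqref{DG} is
\textsc{De Giorgi}'s formulation of a gradient flow; see \textsc{Ambrosio, Gigli
\& Savar\'e} (2008). The saving comes from \eqref{flat}, which together with
\eqref{norms} does the work of Propositions 8.3--8.5 in [KMS].
\end{rem}

\section{An Application: The HWI Inequality}
\label{hwi}

We keep the assumptions of Section \ref{steep}. The geodesic distance
$\cW(P,P')$ on $\overline{\cM}$ is the infimum of the lengths
$\int_0^1\|\partial\lambda_s\|_{-1,\lambda_s}\,\ud s$ of absolutely continuous
curves $(\lambda_sQ)$ from $P$ to $P'$. On the boundary, \eqref{Hm1} is read with
a non-negative Borel extension of $\Theta$, by continuity where possible, and may
be infinite. The arguments below work for any such extension. A constant-speed
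geodesic is a curve $(P_t)_{0\le t\le1}$ with $\cW(P_s,P_t)=|t-s|\,w$ for all
$s,t$, where $w=\cW(P_0,P_1)<\infty$.

\begin{thm}\label{D}
{\bf HWI Inequality:}
Let $k\in\R$. Suppose that $P_0\in\cM$ and $P_1\in\overline{\cM}$ are joined by a
constant-speed geodesic along which
\begin{equation}\label{conv}
H(P_t)\le(1-t)H(P_0)+tH(P_1)-\frac k2\,t(1-t)\,\cW^2(P_0,P_1),\qquad0\le t\le1.
\end{equation}
Then
\begin{equation}\label{HWI}
H(P_0)-H(P_1)\le\sqrt{\mathcal I(P_0)}\;\cW(P_0,P_1)-\frac k2\,\cW^2(P_0,P_1).
\end{equation}
\end{thm}

\noindent{\it Proof:} We may assume $H(P_1)<\infty$. Write $P_0=\ell Q$ and
$w=\cW(P_0,P_1)$, and fix $\gamma>1$. By continuity of $\Theta$ there is an $r>0$
such that every $\lambda Q$ within flat distance $r$ of $P_0$ lies in $\cM$ and
satisfies $\|\cdot\|_{1,\lambda}\le\gamma\|\cdot\|_{1,\ell}$. By duality,
$\|\cdot\|_{-1,\ell}\le\gamma\|\cdot\|_{-1,\lambda}$ there. Follow any curve from
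$P_0$ to $P_t$ until it ends or first reaches flat distance $r$ from $P_0$.
Integrating the last inequality along this piece, and taking the infimum over
curves, gives
\[
\min\big\{r,\ d_\ell(P_t,P_0)\big\}\le\gamma\,\cW(P_0,P_t)=\gamma\,tw .
\]
So $d_\ell(P_t,P_0)\le\gamma tw$ for small $t>0$. For such $t$, \eqref{conv} and
\eqref{flat} yield
\[
H(P_0)-H(P_1)+\frac k2(1-t)w^2\ \le\ \frac{H(P_0)-H(P_t)}{t}
\ \le\ \gamma\,w\sqrt{\mathcal I(P_0)} .
\]
Let $t\downarrow0$, then $\gamma\downarrow1$. \qed

\begin{rem}
Deriving HWI from geodesic convexity and a bound on the slope is the idea of
\textsc{Otto \& Villani} (2000); for metric spaces see Section 2.4 of
\textsc{Ambrosio, Gigli \& Savar\'e} (2008). The discrete inequality with $P_1=Q$
is due to \textsc{Erbar \& Maas} (2012), who use an evolution variational
inequality. The proof of Theorem 9.6 in [KMS] needs the initial velocity of the
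geodesic and the derivative of $H$ along it. Thanks to \eqref{flat}, we need
neither.
\end{rem}

\begin{rem} {\it Existence of Geodesics:}
In Definition 1.3 of \textsc{Maas} (2011), the curvature bound means that every
pair is joined by some geodesic satisfying \eqref{conv}. Under that definition,
Theorem \ref{D} gives \eqref{HWI} for all $P_0\in\cM$, $P_1\in\overline{\cM}$.
[KMS] require \eqref{conv} along every geodesic instead. They quote the existence
of geodesics from \textsc{Erbar \& Maas} (2012), whose assumptions on $\Theta$
cover the logarithmic mean but not every weight \eqref{Theta}.

Existence is easy to check whenever $\Phi''(\xi)=O(\xi^{-\alpha})$ as
$\xi\downarrow0$, for some $\alpha\in[0,2)$. This covers all the examples in
[KMS]: $\xi\log\xi$, and $(\xi^m-1)/(m-1)$ for $m>1$. Indeed, with $|\cdot|$ the
Euclidean norm, \eqref{Theta} then gives
$\|v\|_{-1,\lambda}\le C|v|(\min\lambda)^{-\alpha/2}$. If
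$\varepsilon:=|\ell-\ell'|\in(0,1]$, the polygon with vertices
\[
\ell,\qquad(1-\varepsilon)\ell+\varepsilon,\qquad
(1-\varepsilon)\ell'+\varepsilon,\qquad\ell'
\]
therefore has length at most $C'\varepsilon^{1-\alpha/2}$. Hence
$(\overline{\cM},\cW)$ is a compact length space, once points at distance zero,
if any, are identified. In such a space any two points are joined by a
constant-speed geodesic (\textsc{Burago, Burago \& Ivanov} (2001), Section 2.5).
For other $\Phi$ we do not prove existence, and it remains a hypothesis of
Theorem \ref{D}. Theorems \ref{A}, \ref{B} and \ref{C} do not involve geodesics
and carry no such restriction.
\end{rem}

\section*{Bibliography}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

\textsc{Ambrosio, L., Gigli, N. \& Savar\'e, G.} (2008) {\it Gradient Flows in
Metric Spaces and in the Space of Probability Measures.} Second edition.
Birkh\"auser, Basel.

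\textsc{Bakry, D. \& \'Emery, M.} (1985) Diffusions hypercontractives.
{\it Lecture Notes in Mathematics} {\bf 1123}, 177--206.

\textsc{Barron, A.R.} (2000) Limits of information, Markov chains, and
projection. {\it Proceedings of the IEEE International Symposium on Information
Theory.}

\textsc{Blackwell, D. \& Freedman, D.} (1964) The tail $\sigma$-field of a Markov
chain and a theorem of Orey. {\it Ann. Math. Statist.} {\bf 35}, 1291--1295.

\textsc{Burago, D., Burago, Y. \& Ivanov, S.} (2001) {\it A Course in Metric
Geometry.} American Mathematical Society, Providence.

\textsc{Chafa\"i, D.} (2004) Entropies, convexity, and functional inequalities.
{\it J. Math. Kyoto Univ.} {\bf 44}, 325--363.

\textsc{Erbar, M. \& Maas, J.} (2012) Ricci curvature of finite Markov chains via
convexity of the entropy. {\it Arch. Ration. Mech. Anal.} {\bf 206}, 997--1038.

\textsc{Fontbona, J. \& Jourdain, B.} (2016) A trajectorial interpretation of the
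dissipations of entropy and Fisher information for stochastic differential
equations. {\it Ann. Probab.} {\bf 44}, 131--170.

\textsc{Jahnel, B. \& K\"oppl, J.} (2023) Trajectorial dissipation of
$\Phi$-entropies for interacting particle systems. {\it J. Stat. Phys.}
{\bf 190}.

\textsc{Jordan, R., Kinderlehrer, D. \& Otto, F.} (1998) The variational
formulation of the Fokker--Planck equation. {\it SIAM J. Math. Anal.} {\bf 29},
1--17.

\textsc{Karatzas, I., Maas, J. \& Schachermayer, W.} (2021) Trajectorial
dissipation and gradient flow for the relative entropy in Markov chains.
{\it Commun. Inf. Syst.} {\bf 21}, 481--536. Statement numbers refer to
arXiv:2005.14177.

\textsc{Karatzas, I., Schachermayer, W. \& Tschiderer, B.} (2021) A trajectorial
approach to the gradient flow properties of Langevin--Smoluchowski diffusions.
{\it Teor. Veroyatn. Primen.} {\bf 66}, 839--888.

\textsc{Kendall, D.G.} (1963) Information theory and the limit-theorem for Markov
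chains and processes with a countable infinity of states. {\it Ann. Inst.
Statist. Math.} {\bf 15}, 137--143.

\textsc{Maas, J.} (2011) Gradient flows of the entropy for finite Markov chains.
{\it J. Funct. Anal.} {\bf 261}, 2250--2292.

\textsc{Mielke, A.} (2011) A gradient structure for reaction-diffusion systems
and for energy-drift-diffusion systems. {\it Nonlinearity} {\bf 24}, 1329--1346.

\textsc{Norris, J.R.} (1997) {\it Markov Chains.} Cambridge University Press.

\textsc{Otto, F. \& Villani, C.} (2000) Generalization of an inequality by
Talagrand and links with the logarithmic Sobolev inequality. {\it J. Funct.
Anal.} {\bf 173}, 361--400.

\textsc{Pavon, M.} (1989) Stochastic control and nonequilibrium thermodynamical
systems. {\it Appl. Math. Optim.} {\bf 19}, 187--202.

\textsc{Pratt, J.W.} (1960) On interchanging limits and integrals. {\it Ann.
Math. Statist.} {\bf 31}, 74--77.

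\textsc{Weber, F. \& Zacher, R.} (2020) The entropy method under
curvature-dimension conditions in the spirit of Bakry-\'Emery in the discrete
setting of Markov chains. arXiv:2007.01264.
\par}

\end{document}
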